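\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{examp}{Example}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newenvironment{example}{\begin{examp}\rm}{\end{examp}}

\begin{document}

\title{Periodic Schedules Need Cubic Size to Stabilize\\ Majority Rule on All Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majority rule belief evolution can oscillate when all agents update
together, but it converges under a suitable sequence of updates, and
almost surely under a random one. We ask whether a short schedule,
fixed in advance and repeated forever, can give the same guarantee. We
show that it cannot. There is a constant $c>0$ such that, for large
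$n$, every periodic schedule on $n$ agents with at most $cn^3$
individual updates per period lets majority rule oscillate forever, on
some strongly connected directed network and from some initial
profile. This network depends on the schedule. For a different,
non-explicit rule, which satisfies Zhou's six rationality properties,
one network serves for all such schedules, and only the initial
profile varies. Both bounds are optimal up to the constant.
\end{abstract}

\section{Introduction}

Whether the beliefs in a social network settle down depends on when
the agents reconsider them. Zhou \cite{Zhou13} studied this question
for agents who hold binary beliefs in a directed network. He proposed
six properties that a rational update rule should have, and obtained
three results on the convergence of majority rule. Synchronous
evolution may fall into a loop. From every initial profile, some
sequence of groups of agents leads to an equilibrium. Randomly chosen
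groups lead to an equilibrium almost surely.

The converging sequence is computed from the network and the beliefs.
As Zhou points out, the agents do not have this information, which is
one reason for turning to randomness. There is also a natural
deterministic alternative. The agents could follow a timetable, such
as a weekly calendar that says who reconsiders on which day.
Synchronous evolution is the timetable of period one, and it fails.
Can the convergence results be improved by finding a simple timetable
that works?

In this paper, we determine how large such a timetable must be. The
\emph{size} of a periodic schedule is the number of individual updates
in one period. We impose no deadline, so the schedule may be repeated
any number of times before an equilibrium is reached. On undirected
networks, size $n$ suffices for majority rule. A construction of
Aracena, Gadouleau, Richard and Salinas \cite{AGRS20} gives a schedule
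of size $O(n^3)$, with $O(n^2)$ rounds per period, that works for every
monotonic rule.

Our main result is that on directed networks nothing substantially
smaller works, even for unweighted majority rule. For every schedule
of size at most $cn^3$, and hence for every schedule with at most
$cn^2$ rounds per period, we construct a network and a profile from
which majority rule never converges (Theorem~\ref{thm:majority}).
Next, we let the designer of the schedule know both the network and
the rule. We prove that there is a rational rule, though not majority
rule, for which the same lower bound holds
(Theorem~\ref{thm:single}). In contrast, a designer who also knows the
initial profile needs only size $n$.

\section{Periodic Belief Evolution}

We use the framework of \cite{Zhou13}. A \emph{network}
$N=\langle A,T\rangle$ is a directed graph on $n$ agents with a loop at
every agent. We say that $a$ \emph{watches} $b$ if $(a,b)\in T$. A
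\emph{profile} is a map $P:A\to\{0,1\}$, and $\overline P=1-P$. A
\emph{rule} $f=(f_a)_{a\in A}$ maps profiles to profiles, and $P$ is an
\emph{equilibrium} if $f(P)=P$. For $B\subseteq A$, the profile
$f^B(P)$ agrees with $f(P)$ on $B$ and with $P$ elsewhere. Under
\emph{majority rule} $m_N$, an agent adopts the more common belief
among the agents she watches, herself included, and keeps her belief
in a tie.

We call a rule \emph{rational} on $N$ if it has the six properties of
\cite{Zhou13}. That is, it is
\begin{description}
\item[bounded:] the two constant profiles are equilibria;
\item[neutral:] $f(\overline P)=\overline{f(P)}$;
\item[congruent:] $f$ commutes with the automorphisms of $N$;
\item[local:] $f_a$ depends only on the agents watched by $a$;
\item[monotonic:] $P\le P'$ implies $f(P)\le f(P')$;
\item[non-slavish:] no $f_a$ has the form $P\mapsto P(b)$.
\end{description}

\begin{definition}[Periodic schedule]
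A \emph{periodic schedule} of period $p$ is a sequence
$\sigma=(B_t)_{t\in\mathbb Z}$ of subsets of $A$ with $B_{t+p}=B_t$
and $B_1\cup\dots\cup B_p=A$. Its \emph{size} is
$|\sigma|=|B_1|+\dots+|B_p|$. It \emph{stabilizes} $f$ if, for every
$P^0$, the evolution $P^t=f^{B_t}(P^{t-1})$ reaches an equilibrium.
Otherwise, $f$ \emph{oscillates} under $\sigma$.
\end{definition}

Every agent is updated in every period, so an evolution that reaches
no equilibrium enters a loop in which beliefs keep changing. To prove
oscillation we may start at any round, since the profile at a later
multiple of $p$ can then serve as $P^0$. Note also that
$|\sigma|\le np$.

\begin{example}
Suppose that $T$ is symmetric, and update the agents one at a time in
a fixed cyclic order. Under majority rule, each change of belief
reduces the number of ties between disagreeing agents. Hence this
schedule of size $n$ stabilizes majority rule on all undirected
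networks.
\end{example}

We record two upper bounds. The first follows from the two-phase
argument of \cite{Zhou13}. The second is the nested construction of
\cite{AGRS20}, written with group updates.

\begin{proposition}\label{prop:informed}
For every monotonic rule and every initial profile, some periodic
schedule of size $n$ leads to an equilibrium.
\end{proposition}
\begin{proof}
As long as some agent would change from $0$ to $1$, update one such
agent. Complete the period with one round containing all remaining
agents. Just before this round we have $f(P)\le P$. Whenever
$f(P)\le P$, any update gives a profile $P'$ with $f(P)\le P'\le P$, so
that $f(P')\le P'$. Beliefs therefore only decrease from then on, and
the evolution converges.
\end{proof}

\begin{proposition}\label{prop:upper}
There is a schedule of period $n(n+1)/2$ and size $n(n+1)(2n+1)/6$ that
stabilizes every monotonic rule on $n$ agents.
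\end{proposition}
\begin{proof}
For $i=1,\dots,n$, update the group $\{1,\dots,i\}$ for $i$ consecutive
rounds. Suppose that none of $1,\dots,i-1$ would change her belief just
before these rounds. Then the first of these rounds changes at most
one belief. By monotonicity, the profiles in these rounds form an
increasing or a decreasing chain, which becomes stationary within $i$
rounds. At that point none of $1,\dots,i$ would change her belief.
Induction on $i$ finishes the proof.
\end{proof}

\section{Oscillation by Relays}

Both lower bounds use the same mechanism. A signal of $1$s and a signal
of $0$s travel along lists of agents, and each signal prepares the
lists that the other will use a little later. This can continue
forever if the signals keep pace with each other. We arrange that they
do by fitting the lengths of the lists to the schedule.

Fix a periodic schedule. An interval $I$ of rounds has \emph{size}
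$\sum_{t\in I}|B_t|$. It \emph{updates} the agents in
$\bigcup_{t\in I}B_t$ and \emph{misses} the others. A \emph{list} is a
sequence $v_1\dots v_\ell$ of distinct agents. It \emph{fits} in $I$ if
there are rounds $t_1<\dots<t_\ell$ in $I$ with $v_i\in B_{t_i}$. An
interval of size $s$ thus accommodates at most
$\binom{s}{\ell}\le(es/\ell)^\ell$ lists of length $\ell$.

In the \emph{run} of a list from round $t_0$, the \emph{time} $t_i$ of
$v_i$ is the first round after $t_{i-1}$ that updates $v_i$. The run
\emph{ends} at $t_\ell$. If the list fits in $I$, then its run from any
round before $I$ ends no later than $I$ does.

\begin{lemma}\label{lem:pivot}
Let $I_1,\dots,I_k$ be consecutive intervals, each with a
distinguished round called its \emph{pivot}. Let $X_1,\dots,X_{2k}$ be
disjoint lists. Suppose that $X_{2i-1}$ does not fit in the part of
$I_i$ strictly before the pivot, and $X_{2i}$ does not fit in the part
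strictly after it. Then $X_1\dots X_{2k}$ does not fit in
$I_1\cup\dots\cup I_k$.
\end{lemma}
\begin{proof}
Suppose that it fits. If $X_{2i-1}$ starts no earlier than $I_i$, then
it ends no earlier than the pivot, and so $X_{2i}$ ends after $I_i$. By
induction, $X_{2k}$ ends after $I_k$, a contradiction.
\end{proof}

A \emph{tiling with $K$ cells} is a partition of $\mathbb Z$ into
consecutive nonempty intervals $C_j$, $j\in\mathbb Z$, such that
$C_{j+K}=C_j+p'$ for a fixed multiple $p'$ of the period. It
\emph{covers} $U\subseteq A$ if every cell updates every agent of $U$.

\begin{definition}[Relay]
Fix a tiling with $K$ cells and let $R=7K$. A \emph{relay} has $R$
\emph{stages}, indexed modulo $R$. Stage $r$ consists of two agents
$y_r,z_r$, called \emph{controls}, and two nonempty lists $Y_r,Z_r$.
The $2R$ controls are distinct and belong to no list. We require the
following.
\begin{description}
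\item[(R1)] The fourteen lists of any seven consecutive stages are
pairwise disjoint.
\item[(R2)] The cell $C_{3r+2}$ updates $y_{r-2}$, $z_{r-2}$ and all
agents of $Y_{r+4}$ and $Z_{r+4}$.
\item[(R3)] There are rounds $s_r,s'_r\in C_{3r}\cup C_{3r+1}$, for
$r\in\mathbb Z$, such that the run of $Y_ry_r$ from $s_{r-1}$ ends at
$s_r$, and the run of $Z_rz_r$ from $s'_{r-1}$ ends at $s'_r$.
\end{description}
\end{definition}

The \emph{mirror image} of a statement is obtained by exchanging $y$
with $z$, $Y$ with $Z$, $s$ with $s'$, and the beliefs $0$ and $1$. We
say that $y_r$ is \emph{on} if she believes $1$, and that $z_r$ is on if
she believes $0$. A profile is \emph{$r$-normal} if $y_{r-1}$ and
$z_{r-1}$ are on and all controls outside the stages $r-2,r-1,r$ are
off.

\begin{definition}[Following a relay]
A rule $f$ \emph{follows} a relay if the conditions below and their
mirror images hold. First, with $e_q$ denoting the last agent of $Y_q$,
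\begin{equation}\label{eq:control}
f_{y_q}(P)=1\iff P(y_q)+P(y_{q-1})+P(e_q)+P(z_{q+2})\ge3 .
\end{equation}
Second, let $P$ be $r$-normal, let $v$ belong to $Y_q$, and let $u$ be
her predecessor in $y_{q-1}Y_q$. Then
\begin{description}
\item[(F1)] $f_v(P)\ge P(v)\vee\big(P(y_{q-1})\wedge P(u)\big)$ if
$q\in\{r-1,r,r+1\}$;
\item[(F2)] $f_v(P)\le P(v)\vee P(u)$ if $q\in\{r,r+1,r+2,r+3\}$;
\item[(F3)] $f_v(P)=0$ if $q=r+4$ and $z_r$ is on.
\end{description}
\end{definition}

\begin{lemma}\label{lem:oscillate}
A rule that follows a relay oscillates. The initial beliefs of agents
outside the relay may be chosen arbitrarily.
\end{lemma}
\begin{proof}
Let $\tau_r$ be the last round of $C_{3r+2}$. We show that the
following statement $S_r$, which includes its mirror image, can be
maintained. After round $\tau_r$:
\begin{itemize}
\item the controls that are on are exactly those of stages $r-1$ and $r$;
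\item all agents of $Y_r$ believe $1$, and all agents of
$Y_{r+2},Y_{r+3},Y_{r+4}$ believe $0$;
\item an agent of $Y_{r+1}$ believes $1$ iff her time in the run from
$s_r$ is at most $\tau_r$.
\end{itemize}
By (R1), we can start from a profile satisfying $S_0$.

Assume $S_{r-1}$ and put $\Lambda=Y_r\,y_r\,Y_{r+1}\,y_{r+1}$. We claim
that the following and its mirror image hold for
$\tau_{r-1}\le t\le\tau_r$. The profile $P^t$ is $r$-normal, equals $1$
on $Y_{r-1}$, and equals $0$ on $Y_{r+2}$ and $Y_{r+3}$. Moreover, an
agent of $\Lambda$ believes $1$ iff her time in the run of $\Lambda$
from $s_{r-1}$ is at most $t$.

For $t=\tau_{r-1}$, this follows from $S_{r-1}$ and (R3). Suppose that
it holds for some $t<\tau_r$. For $q\in\{r-1,r,r+1\}$, the control
$z_{q+2}$ is off, so (\ref{eq:control}) gives the majority of the
beliefs of $y_q,y_{q-1},e_q$. In particular, $y_{r-1}$ stays on. For
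every other $q$, the control $y_{q-1}$ is off, so $y_q$ cannot turn on.
The lists $Y_{r-1},Y_{r+2},Y_{r+3}$ keep their beliefs by (F1) and (F2).

The agents of $\Lambda$ who believe $1$ form an initial segment. By
(F1), (F2) and the formula for the controls, $f(P^t)$ equals $1$ on this
segment and on the next agent, and equals $0$ on the rest of $\Lambda$.
That next agent belongs to $B_{t+1}$ exactly when her time is $t+1$.
Finally, $y_{r+1}$ stays off because $s_{r+1}>\tau_r$. The mirror
statements follow in the same way, which proves the claim.

By the claim, $z_r$ is on before every round of $C_{3r+2}$. In these
rounds, $f$ gives the value $0$ to $y_{r-2}$ by (\ref{eq:control}), and
to the agents of $Y_{r+4}$ by (F3). All of them are updated, by (R2).
With the mirror argument, this proves $S_r$. Hence every control
changes her belief infinitely often.
\end{proof}

It remains to find relays. The next lemma obtains the exact timing in
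(R3) from rough bounds on the speed of longer lists, which we call
\emph{lines}.

\begin{lemma}\label{lem:cut}
Fix a tiling with $K$ cells, $R=7K$, and $2R$ distinct controls. For
$1\le r\le R$, let $L_r,L'_r$ be lists without controls, each given as
a concatenation of \emph{pieces}. Suppose that (R1) and (R2) hold with
$L_r,L'_r$ in place of $Y_r,Z_r$, and that for every $r$:
\begin{enumerate}
\item $C_{3r+1}$ updates $y_r$ and $z_r$;
\item every piece of $L_r$ and of $L'_r$ fits in $C_{3r}$;
\item neither $L_r$ nor $L'_r$ fits in
$C_{3r-3}\cup C_{3r-2}\cup C_{3r-1}$.
\end{enumerate}
Then a relay can be obtained by truncating each line at the end of a
piece, and removing an initial segment from each of the two lines of
stage $1$.
\end{lemma}
\begin{proof}
We treat the lines $L_r$; the others are treated identically.
Provisionally, let $s_0$ be the first round of $C_0$. Given
$s_{r-1}\in C_{3r-3}\cup C_{3r-2}$, run $L_r$ from $s_{r-1}$. By
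condition 3, some piece ends after $C_{3r-1}$. By condition 2, the
first such piece ends in $C_{3r}$. Let $Y_r$ be $L_r$ truncated after
this piece. By condition 1, the run of $Y_ry_r$ ends at a round
$s_r\in C_{3r}\cup C_{3r+1}$. This defines $Y_1,\dots,Y_R$.

We now close the cycle. We have $C_{j+3R}=C_j+d$ for a multiple $d$ of
the period, so $s=s_R-d$ lies in $C_0\cup C_1$. Write
$Y_1=v_1\dots v_\ell$, and let $s_0=t_0<t_1<\dots<t_\ell$ be the times
of its run. Since $t_\ell\in C_3$, there is an $i$ with
$t_{i-1}\le s<t_i$. The first update of $v_i$ after $s$ is then $t_i$.
Hence replacing $Y_1$ by $v_i\dots v_\ell$ and $s_0$ by $s$ leaves
$s_1,\dots,s_R$ unchanged. Now $s_R=s_0+d$, and setting
$s_{r+R}=s_r+d$ gives (R3).
\end{proof}

\section{Majority Rule under Periodic Schedules}

A relay uses $14K$ controls, so the number of cells can be at most a
small multiple of $n$. A well-ordered list of linear length fits in no
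interval of size $\varepsilon n^2$. This suggests that relays can cope
with schedules of cubic size.

The difficulty is that a schedule may withhold a few agents for a long
time, as in Proposition~\ref{prop:upper}. A cell that updates everyone
can then be very large. We show that the withheld agents can either be
discarded, or be shared out so that they delay all lines. For this we
use the following case of a theorem of Haxell \cite{Haxell95}.

\begin{quote}
Let $G_1,\dots,G_k$ be graphs on a common vertex set, not necessarily
distinct. Suppose that, for every nonempty $I\subseteq\{1,\dots,k\}$,
every vertex set meeting all edges of $\bigcup_{i\in I}G_i$ has more
than $3(|I|-1)$ elements. Then one can choose an edge from each $G_i$
so that the chosen edges are pairwise disjoint.
\end{quote}

\begin{lemma}\label{lem:lines}
Let $n$ be sufficiently large and $|\sigma|\le10^{-10}n^3$. There are
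a tiling with $K\le10^{-4}n$ cells that covers a set $U$ of at least
$0.9n$ agents, and $16$ disjoint lists in $U$, of total length at most
$0.52n$, none of which fits in three consecutive cells.
\end{lemma}
\begin{proof}
Let $m=\lfloor n/200\rfloor$ and $w=m^2/20$. Call an interval
\emph{long} if its size is at least $w$, and \emph{short} otherwise. If
$|\sigma|<w$, replace the period by a multiple for which
$w\le|\sigma|<2w$. The bound on $|\sigma|$ still holds.

\emph{Slow lists.} Any $m$ agents can be ordered into a list that fits
in no short interval. Indeed, up to periodicity there are at most
$|\sigma|$ nonempty rounds, and it suffices to consider the longest
short interval starting at each of them. Each such interval
accommodates at most $(ew/m)^m\le2^{-m}m!$ orders, and
$|\sigma|2^{-m}<1$. We call such a list \emph{slow}.

\emph{The tiling.} Consider the pairs consisting of a set $U$ and a
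tiling that covers $U$, has only long cells, and satisfies
$C_{j+K}=C_j+p$. One such pair has $U=A$ and $K=1$. Choose a pair
maximizing
\[
|U|+576K .
\]
Then $K\le|\sigma|/w\le10^{-4}n$ and $|U|\ge n-576K\ge0.9n$.

Say that $X\subseteq U$ \emph{splits} a cell if the cell can be cut into
two long intervals, each updating all agents of $X$. For a single
agent, the admissible cutting points form an interval. Pairwise
intersecting intervals have a common point, so a set with at least two
elements splits a cell iff all its pairs do. For $1\le j\le K$, let
$G_j$ be the graph of the pairs in $U$ that do not split $C_j$.

Let $J\subseteq\{1,\dots,K\}$ be nonempty, and let $S\subseteq U$ meet
every edge of $\bigcup_{j\in J}G_j$. We claim that $|S|\ge576|J|$.
Otherwise $U\setminus S$ has at least two elements and splits every
$C_j$ with $j\in J$. Cutting these cells and their translates, and
replacing $U$ by $U\setminus S$, would increase $|U|+576K$.

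As $576=3\cdot192$, Haxell's theorem applies to $192$ copies of each
$G_j$. We obtain $192$ pairs from each $G_j$, all pairwise disjoint.

\emph{The pivots.} Fix $C_j=[a,b]$. For each of its $192$ pairs $E$, let
$x_E$ be the first round such that $[a,x_E]$ is long and updates both
agents of $E$. Since $E$ does not split $C_j$, the interval
$[x_E+1,b]$ is short or misses an agent of $E$. Let the pivot $x$ be the
$96$th smallest of the rounds $x_E$, counted with multiplicity. Divide
the pairs into $96$ \emph{left} pairs with $x_E\ge x$ and $96$
\emph{right} pairs with $x_E\le x$. Then $[a,x-1]$ is short or misses an
agent of every left pair. Likewise, $[x+1,b]$ is short or misses an
agent of every right pair.

\emph{The lists.} Form $96$ disjoint blocks. Each consists of one left
pair and one right pair of every $C_j$, $1\le j\le K$, in any order,
followed by a slow list of $m$ further agents of $U$. This uses
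$384K+96m\le0.52n$ agents. No block fits in the part of any cell before
its pivot, or in the part after it. Concatenate the blocks six at a
time and apply Lemma~\ref{lem:pivot}.
\end{proof}

\begin{theorem}\label{thm:majority}
Let $n$ be sufficiently large. For every periodic schedule $\sigma$ on
$n$ agents with $|\sigma|\le10^{-10}n^3$, there is a strongly connected
network $N$ on these agents such that $m_N$ oscillates under $\sigma$.
In particular, this holds for every schedule of period at most
$10^{-10}n^2$.
\end{theorem}
\begin{proof}
Take the tiling and the $16$ lines of Lemma~\ref{lem:lines}. Choose
$2R=14K$ controls in $U$ outside the lines. Eight lines will supply the
lists $Y_r$. One of them is reserved for stage $1$, and the other seven
are assigned to the remaining stages according to $r\bmod7$. The other
eight lines supply the lists $Z_r$ in the same way. Distinct stages
that share a line are at cyclic distance at least $7$.

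With single agents as pieces, Lemma~\ref{lem:cut} gives a relay.
Discard any unused line and the initial segments removed from the two
reserved lines. Every $Y_r$ and $Z_r$ is now an initial segment of its
line.

\emph{A threshold rule.} Give the controls the functions
(\ref{eq:control}) and their mirror images. Consider a line that
supplies $Y_q$ for the stages $q\in J$, and put
$D=\{z_{q-5},z_{q-4}:q\in J\}$. For the first agent $v$ of the line, let
$H_v=\{y_{q-1}:q\in J\}$. For any other agent $v$ of the line, let $H_v$
consist of her predecessor. Define
\[
f_v(P)=1\iff P(v)+\sum_{u\in H_v}P(u)+\sum_{z\in D}P(z)\ge|D|+1 ,
\]
and use the mirror image for the lines supplying the $Z_q$.

We check (F1)--(F3). Let $P$ be $r$-normal and let
$q\in J\cap\{r-1,\dots,r+4\}$. A control $y_{q'-1}$ can be on only if
$q'\in\{r-1,r,r+1\}$, and for $q'\in J$ this forces $q'=q$. So the sum
over $H_v$ equals the belief of the predecessor of $v$ in $y_{q-1}Y_q$.
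This gives (F2).

A control $z_{q'-5}$ or $z_{q'-4}$ can be on only if
$q'\in\{r+2,\dots,r+5\}$. When $q\in\{r-1,r,r+1\}$, no such $q'$ belongs
to $J$. The sum over $D$ then equals $|D|$, which gives (F1). When
$q=r+4$ and $z_r$ is on, both $z_{r-1}$ and $z_r$ are members of $D$ who
believe $0$, which gives (F3).

\emph{The network.} Call the agents outside the lines and the controls
\emph{anchors}. There are at least $0.47n$ of them. Divide them into two
groups of at least $n/5$ agents, with initial beliefs $0$ and $1$
respectively. Each anchor watches her whole group, one anchor of the
other group, and at most two non-anchors, in such a way that every
non-anchor is watched. Under majority rule, no anchor ever changes her
belief.

Every non-anchor $a$ has been given a function of the form
$\sum_{b\in W}P(b)\ge h$, where $a\in W$ and $1\le h\le|W|\le2R+2$. Let
her watch $W$, together with $h$ anchors who believe $0$ and $|W|-h+1$
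anchors who believe $1$. She watches $2|W|+1$ agents, and a majority of
them believe $1$ iff $\sum_{b\in W}P(b)\ge h$. She watches anchors of
both groups, so the network is strongly connected.

With the anchors at their initial beliefs, $m_N$ coincides with a rule
that follows the relay. Lemma~\ref{lem:oscillate} completes the proof.
\end{proof}

\section{One Rule against All Schedules}

In Theorem~\ref{thm:majority}, the network is chosen after the
schedule. We now reverse this order, at the price of leaving majority
rule. We let part of the initial profile select a relay. A profile
holds only $n$ bits, so the relay must be described with a constant
number of bits per stage, whereas a truncation point in the previous
section takes about $\log n$ bits. We therefore use random lines with a
bounded number of pieces.

Put $M=18000$ and $\theta=1/(256M)$. For $U\subseteq A$, let $X(U)$ be
the random list that contains each agent of $U$ independently with
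probability $\theta$, in uniformly random order. An interval is
\emph{rich} for $U$ if $X(U)$ fits in it with probability at least
$1/2$. A sublist of a fitting list also fits, so this probability does
not decrease when we shrink $U$ or lower $\theta$.

\begin{lemma}\label{lem:rich}
Let $c>0$ be sufficiently small, $n$ sufficiently large and
$|\sigma|\le cn^3$. Let $U_0\subseteq A$ have at least $0.99n$ agents.
There is a tiling with $K\le100cn/\theta$ cells that covers a set
$U\subseteq U_0$ with $|U_0\setminus U|\le2K/\theta$, such that:
\begin{enumerate}
\item every cell has a pivot for which neither the part before it nor
the part after it is rich for $U$;
\item $X(U)$ fits in any given $100$ consecutive cells with probability
at least $1-2^{-50}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with two facts about an interval that is rich for $U$. First,
it misses at most $1/\theta$ agents of $U$, because missing $k$ agents
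implies $(1-\theta)^k\ge1/2$.

Second, if $|U|\ge n/2$, then its size is at least $\theta n^2/100$. To
see this, put $\ell=\lfloor\theta n/4\rfloor$. With probability
$1-o(1)$, the list $X(U)$ has at least $\ell$ agents. Given this, its
first $\ell$ agents are uniformly distributed over at least
$(n/4)^\ell$ lists. At most $(n/8)^\ell$ of these fit in an interval of
size less than $\theta n^2/100$.

Let $\nu\ge1$ be the least integer such that $[1,\nu p]$ is rich for
$U_0$. It exists because every list fits in $n$ periods. If $\nu\ge2$,
take $U=U_0$, $K=1$ and the cell $[1,\nu p]$ with pivot $p$. Item 1 then
holds by the choice of $\nu$.

If $\nu=1$, start with $U=U_0$ and the cell $[1,p]$. As long as some
cell can be cut into two intervals that are rich for $U$, cut it and its
translates, and remove from $U$ the at most $2/\theta$ agents missed by
either part. The cells remain rich and continue to cover $U$. If
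$|U|\ge n/2$ before a cut, then afterwards all cells have size at least
$\theta n^2/100$. Hence $K\le100cn/\theta$, and for small $c$ we again
have $|U|\ge0.99n-2K/\theta\ge n/2$. So the process stops within the
stated bounds. In a final cell $[a,b]$, take as pivot the first $x$ such
that $[a,x]$ is rich. This gives item 1.

In both cases all cells are rich, and we deduce item 2. Give the agents
of $U$ independent uniform keys in $[0,1]$, and let $X(U)$ list those
with key at most $\theta$ in increasing order. Run it from the round
before the $100$ cells, revealing the agents and their keys one at a
time. Suppose that after $2i$ cells the run is waiting for an agent with
key $\kappa$. The next cell updates her. Given everything revealed so
far, the rest of the list contains each unrevealed agent independently
with probability $(\theta-\kappa)/(1-\kappa)\le\theta$, in uniform order.
It therefore fits in the following cell with probability at least
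$1/2$. Applying this for $i=0,\dots,49$ gives item 2.
\end{proof}

We use two standard probabilistic tools.
\begin{itemize}
\item \emph{Negative association} \cite{DR98}. Suppose that each agent is
independently placed in at most one of the sets $S_1,\dots,S_k$, and
that $g_1,\dots,g_k$ are nonnegative nonincreasing set functions. Then
$\mathbb E\prod_ig_i(S_i)\le\prod_i\mathbb E\,g_i(S_i)$.
\item \emph{The Lov\'asz Local Lemma} \cite{AS16}. Suppose that each of
$R$ events is mutually independent of all but at most $d$ of the others,
and has probability at most $2^{-d-1}$. Then none of them occurs with
probability at least $2^{-R}$.
\end{itemize}

\begin{lemma}\label{lem:family}
For every $\varepsilon>0$ there is $c>0$ such that the following holds
for large $n$. There is a family of at most $2^{\varepsilon n}$
monotonic rules on $n$ agents such that, under every periodic schedule
of size at most $cn^3$, some member oscillates.
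\end{lemma}
\begin{proof}
\emph{A random family.} We make the following independent choices,
without reference to a schedule. Choose a uniform order $\pi_0$ of $A$,
and let $V$ consist of its first $\lfloor n/100\rfloor$ agents. For
$1\le r\le n$, choose a uniform order $\pi_r$ of $A$. Also give every
agent $v$ a label $\lambda_r(v)$, which is $0$ with probability $1/2$
and each of $\pm1,\dots,\pm M$ with probability $1/(4M)$.

Let $1\le K\le100cn/\theta$ and $R=7K$, and let $U$ be obtained from
$A\setminus V$ by removing at most $2K/\theta$ agents. The controls
$y_1,z_1,\dots,y_R,z_R$ are the first $2R$ agents of $\pi_0$. For small
$c$, we have $2R\le|V|/10$. For $1\le i\le M$, the $i$th piece of $L_r$
consists of the agents $v\in U$ with
\[
\lambda_r(v)=i,\qquad \lambda_{r-1}(v)=\dots=\lambda_{r-6}(v)=0,
\]
in the order $\pi_r$, where stage indices are taken modulo $R$. Define
$L'_r$ likewise with the labels $-i$. These lines satisfy (R1), and each
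piece is distributed as $X(U)$.

Consider any way of cutting the lines into nonempty lists $Y_r,Z_r$ of
the form described in Lemma~\ref{lem:cut}. We associate a rule with it.
The controls use (\ref{eq:control}) and its mirror image. Another agent
$v$ is \emph{raised} in a profile if, for some $q$,
\begin{itemize}
\item $v$ belongs to $Y_q$, and both $y_{q-1}$ and the predecessor of
$v$ in $y_{q-1}Y_q$ believe $1$; or
\item $v$ belongs to $Z_q$ and $y_{q-4}$ believes $1$.
\end{itemize}
She is \emph{lowered} under the mirror image of this condition. Let
$f_v(P)=1$ iff $v$ is raised, or believes $1$ and is not lowered. This
rule is monotonic.

In an $r$-normal profile, only the stages $r-1,\dots,r+4$ can raise or
lower anyone, and by (R1) an agent belongs to at most one of their
lists. For such a stage $q$, an agent of $Y_q$ is thus raised only by
the first clause, and lowered only when $z_{q-4}$ is on. The former
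requires $q\in\{r-1,r,r+1\}$, and the latter requires
$q\in\{r+2,r+3,r+4\}$. Conditions (F1)--(F3) follow, as do their mirror
images.

Let $\mathcal F$ consist of these rules, over all choices of $K$, $U$ and
the cuts. For each $K$ and $U$, there are at most $M^{2R}n^2$ ways to
cut. Hence $|\mathcal F|\le2^{\varepsilon n/3}$ if $c$ is small enough.

\emph{The probability of success.} Fix $\sigma$ with $|\sigma|\le cn^3$.
We show that, with probability at least $2^{-\varepsilon n/3}$, some
member of $\mathcal F$ oscillates under $\sigma$.

Call $V$ \emph{good} if every interval that misses at most $n/50$ agents
misses at most $|V|/20$ agents of $V$. At most $(n+1)|\sigma|$ sets arise
as the set of agents missed by an interval. By the Chernoff bound for
sampling without replacement and a union bound, $V$ is good with
probability at least $1/2$.

Condition on a good set $V$. Apply Lemma~\ref{lem:rich} with
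$U_0=A\setminus V$ to obtain $K$, $U$ and a tiling, whose cells we call
\emph{small}. Merge the small cells $100$ at a time. This gives a tiling
$(C_j)$ that again has $K$ cells and covers $U$.

Each $C_j$ misses at most $|V|+2K/\theta\le n/50$ agents, and so misses
at most $|V|/20$ agents of $V$. Reveal the controls one at a time. Given
the earlier ones, a control of stage $r$ is updated by both $C_{3r+1}$
and $C_{3r+8}$ with probability at least $1/2$. So (R2) and condition 1
of Lemma~\ref{lem:cut} hold with probability at least $2^{-2R}$.

Let $E_r$ be the event that condition 2 or 3 of Lemma~\ref{lem:cut}
fails at stage $r$. A given piece violates condition 2 with probability
at most $2^{-50}$. The interval in condition 3 consists of $300$ small
cells, whose pivots determine $600$ parts that are not rich. Assign the
$M=600\cdot30$ pieces of a line to these parts in order, $30$ to each.
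Given the sets of agents in the pieces, their orders are independent.
By negative association, the probability that each of the $30$ pieces
fits in the assigned part is at most $2^{-30}$. If this happens for no
part, then Lemma~\ref{lem:pivot} gives condition 3. Therefore
\[
\Pr(E_r)\le2\,\big(M\cdot2^{-50}+600\cdot2^{-30}\big)<2^{-13}.
\]

Given $V$, the event $E_r$ depends only on $\pi_r$ and
$\lambda_{r-6},\dots,\lambda_r$. It is thus mutually independent of all
but at most $12$ of the other events. By the Local Lemma, no $E_r$ occurs
with probability at least $2^{-R}$, independently of the controls.

Altogether, Lemma~\ref{lem:cut} applies with probability at least
$2^{-1-2100cn/\theta}$, which is at least $2^{-\varepsilon n/3}$ for
small $c$. When it applies, a member of $\mathcal F$ follows a relay, and
it oscillates by Lemma~\ref{lem:oscillate}.

\emph{All schedules at once.} Take the union of
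$\lceil n^42^{\varepsilon n/3}\rceil$ independent copies of
$\mathcal F$. It has at most $2^{\varepsilon n}$ members, and it fails
for a given schedule with probability at most $e^{-n^4}$. Empty rounds
do not affect oscillation, and there are at most $(2n+1)^{n^3}$
schedules of size at most $n^3$ without empty rounds. So some outcome
succeeds for all schedules.
\end{proof}

Finally, we combine the family into one rule. Indexing rules by a middle
layer of the Boolean cube is a device from \cite{AGRS20}, which we adapt
to obtain all six properties.

\begin{theorem}\label{thm:single}
There is $c>0$ such that, for every sufficiently large $n$, there are a
network on $n$ agents and a rational rule on it that oscillates under
every periodic schedule of size at most $cn^3$. In particular, it
oscillates under every schedule of period at most $cn^2$.
\end{theorem}
\begin{proof}
Let $k=2\lfloor n/12\rfloor$ and set aside $k$ triples of agents. The
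remaining set $A'$ has at least $n/2$ agents. Take the family of
Lemma~\ref{lem:family} on $A'$, with $\varepsilon=1/10$.

Assign a monotonic rule $g^\xi$ on $A'$ to every $\xi\in\{0,1\}^k$ with
exactly $k/2$ ones. We do this so that
$g^{\overline\xi}(P)=\overline{g^\xi(\overline P)}$ and every member of
the family is used. This is possible because
$\frac12\binom{k}{k/2}\ge2^{n/10}$ for large $n$.

For a profile $P$, let $\xi$ be the vector of the majority beliefs of
the triples. An agent of the $i$th triple adopts $\xi_i$. An agent
$a\in A'$ adopts $1$ if $\xi$ has more than $k/2$ ones, $0$ if it has
fewer, and $g^\xi_a(P|_{A'})$ otherwise.

This rule is neutral. It is monotonic, since distinct vectors with $k/2$
ones are incomparable. Every agent adopts $0$ when at most one agent
believes $1$. So the rule is non-slavish and, by neutrality, bounded.

For the network, let the agents of $A'$ watch everyone, and number them
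$1,\dots,|A'|$. An agent of the $i$th triple watches the first $i$
triples, and those agents of $A'$ whose $i$th least significant binary
digit is $1$. The rule is local. Only the agents of $A'$ watch everyone,
so an automorphism preserves $A'$. It then preserves each triple, as the
triples watch different numbers of agents outside $A'$. Consequently it
fixes each agent of $A'$, who is identified by the triples watching her.
The rule commutes with permutations inside the triples, so it is
congruent.

Given a schedule of size at most $cn^3\le8c|A'|^3$, restrict it to $A'$.
For small $c$, some $g^\xi$ oscillates under the restriction. Start with
unanimous triples that encode $\xi$. They never change, and the agents
of $A'$ evolve according to $g^\xi$.
\end{proof}

\section{Related Work}

The closest work is that of Aracena, Gadouleau, Richard and Salinas
\cite{AGRS20} on \emph{fixing words}. These are finite sequences of
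single updates that lead from every profile to an equilibrium in one
pass. They give a word of length $O(n^3)$ that fixes every monotonic
rule, and a monotonic rule that requires length $\Omega(n^2)$. Gadouleau
and Richard \cite{GR18} describe closing this gap as challenging, and
determine the fixing lengths of some subclasses. From \cite{AGRS20} we
have borrowed the nested schedule, the counting of lists that fit in an
interval, and the middle-layer device.

Stabilizing is a weaker requirement than fixing, because the schedule
may be repeated without limit. For instance, the synchronous schedule,
of size $n$, stabilizes all rules whose dependency graph is acyclic,
while a word that fixes all of them needs length $n^2-o(n^2)$
\cite{AGRS20}. The quadratic lower bound for monotonic rules in
\cite{AGRS20} is built from such slowly converging rules, and it
produces no loops. Our bounds hold for the weaker requirement, and so
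they also apply to fixing words.

Loops under particular kinds of schedule have a long history. Goles and
Olivos \cite{GO80} proved that synchronous threshold dynamics on
undirected networks has period at most two. Goles, Montealegre, Salo and
T\"orm\"a \cite{GMST16} obtained long loops and PSPACE-completeness for
majority rule under suitable block-sequential schedules, in which each
agent is updated once per period. Goles and Noual \cite{GN12} studied
how the schedule affects the loops of disjunctive networks. Chistikov,
Lisowski, Paterson and Turrini \cite{CLPT20} showed that deciding
convergence of synchronous majority dynamics on directed networks is
PSPACE-complete.

Jaggard, Lutz, Schapira and Wright \cite{JLSW17} study non-convergence
when an adversary chooses a fair schedule. In our setting, the schedule
is instead chosen to help convergence. Lastly, gadgets that are
recharged for repeated use appear in the lower bounds of Papp and
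Wattenhofer \cite{PW19} for minority processes, although those processes
terminate.

\section{Conclusion}

We asked how far the convergence results of \cite{Zhou13} extend to
periodic schedules. The answer depends on what is known when the
schedule is chosen.
\begin{itemize}
\item If a monotonic rule and the initial profile are known, one update
per agent in each period suffices.
\item If the agents use majority rule on an unknown directed network,
the least size of a stabilizing schedule is $\Theta(n^3)$, and the least
period is $\Theta(n^2)$.
\item If the network and the rule are known but the initial profile is
not, the same orders of magnitude hold in the worst case over rational
rules.
\end{itemize}

The networks in Theorem~\ref{thm:majority} have unbounded degree, and
the rule in Theorem~\ref{thm:single} is not explicit. We have not shown
that majority rule on one fixed network oscillates under all schedules
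of subcubic size, and we leave this open.

\end{document}
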